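# Demonstrating Software Reliability under Time-Varying Markov Dependence: a Square-Root Law for Failures and a $b^{-3/2}$ Law for Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Salako and Zhao derived conservative confidence in a bound $b$ on the probability of failure per execution (*pfe*) when successive executions have an unknown, constant correlation. They left time-varying correlation open. We determine how much can still be demonstrated in that case. Outcomes form a Markov chain with constant *pfe*. Its correlations are an arbitrary sequence in $[-1/2,1]$ that does not react to the outcomes. We prove: **1)** under any test, each observed failure is worth at most about $\sqrt{2b}$ in log-odds for a system with non-negative correlations; **2)** an explicit test on the spacing of failures is valid over the whole model, and attains this rate for independent executions with *pfe* far below $b$; **3)** as $b,\alpha\to0$, passing a system with non-negative correlations at confidence $1-\alpha$ takes at least about $5.35\,b^{-3/2}\ln(1/\alpha)$ executions, against the classical $b^{-1}\ln(1/\alpha)$. For independent executions we find the sharp constant at every ratio of true *pfe* to $b$; **4)** with moderate prior doubt about independence and a positive engineering goal far below $b$, conservative Bayesian confidence given the full test record never exceeds a fixed ceiling. Confidence given only a pass/fail verdict can approach 1, and we find its optimum as $b\to0$.

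## 1. Introduction

A long run of successful tests can have two explanations. The software may be reliable, or its executions may be so strongly correlated that the run amounts to one test repeated many times. Salako and Zhao (2024) quantified this ambiguity using *conservative Bayesian inference* (CBI) and the Markov model of Klotz (1973). They found that failure-free testing cannot remove doubt about independence, and that observed failures can help.

Failures help because the Klotz model has a single correlation parameter. One prompt recovery from a failure is evidence about the correlation during the entire campaign. Salako and Zhao list this constancy among their model's limitations, and call for models in which dependence changes over time.

How far can their results be extended in that direction? We keep the *pfe* constant, so that a claim about it remains meaningful, and give each pair of successive executions its own correlation. There is now one unknown parameter per observation, and a recovery at one time says nothing about the correlation at another. Nevertheless, reliability can still be demonstrated, and the cost can be found with sharp constants.

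**Summary of the paper's contributions.** All results concern the model of Section 3.1.

1. We construct an unreliable system that imitates any given reliable system with non-negative correlations, on every test record at once. It loses a likelihood factor of only about $e^{-\sqrt{2b}}$ per failure (Theorem 1).
2. We give a sequential test whose error guarantee is non-asymptotic and holds throughout the model (Theorem 2). It matches Theorem 1 for independent executions with *pfe* far below $b$.
3. Under the prior knowledge of Section 3.2, we bound the conservative confidence obtainable from $s$ failures. The bound is attained asymptotically when $b$ is small and the engineering goal is much smaller (Theorem 3).
4. We find the number of executions needed to pass independent executions, up to a factor $1+o(1)$ as $b,\alpha\to0$. No system with the same *pfe* and non-negative correlations can be passed sooner (Theorem 4).

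Section 2 covers related work and Section 3 sets up the problem. Section 4 states the results, and Section 5 examines their sensitivity to the model. Sections 6 and 7 discuss and conclude. The theorems are proved in the appendices.

## 2. Related Work

### 2.1 Statistical Models of Correlated Executions

Inference for the time-homogeneous binary chain goes back at least to Klotz (1973). Crow and Miles (1977) gave approximate confidence limits, and Chen and Mills (1996) applied the chain to random testing. Sethi et al. (2026) give asymptotically optimal sequential tests for composite hypotheses about a finite ergodic chain. These works all assume one transition matrix.

Hall and Bura (2004) estimate time-varying transition probabilities nonparametrically. Mattner and Tasto (2014) treat the problem complementary to ours: independent trials whose success probabilities vary. Our correlations are incidental parameters in the sense of Neyman and Scott (1948).

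### 2.2 Conservative Bayesian Assessment

CBI is due to Bishop et al. (2011). Salako and Zhao (2023, 2024) combined it with the Klotz model, and our formulation follows theirs. The closest later work is Muhammad and Salako (2026). They use a time-inhomogeneous binary chain for continually learning software, and show that a failure-free history can leave the worst-case probability of failing the next demand at 1. Their reliability varies over time, and their target is prediction given the history. We know of no earlier optimal test, or sharp bound on testing effort, for a constant *pfe* under arbitrarily varying correlation.

### 2.3 Borrowed Tools

Our lower bounds use the classical device of mixing over the null hypothesis. Their block processes are divide-and-colour models (Steif and Tykesson, 2019), and the randomly shifted grid in Appendix D is the textbook random binary wave. The test is validated by Ville's inequality, as is usual in anytime-valid inference (Ramdas et al., 2023). That more information can weaken worst-case posterior claims is known as *dilation* (Seidenfeld and Wasserman, 1993; Grünwald and Halpern, 2004).

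## 3. Preliminaries: Assessment under Time-Varying Dependence

### 3.1 The Failure Model

Let $T_i=1$ if execution $i$ fails, and $T_i=0$ otherwise. Given a *pfe* $x\in[0,1)$ and correlations $\rho_2,\rho_3,\dots$, the outcomes form a Markov chain with $P(T_1=1)=x$ and

$$P(T_i=1\mid T_{i-1}=0)=(1-\rho_i)x,\qquad P(T_i=0\mid T_{i-1}=1)=(1-\rho_i)(1-x). \tag{1}$$

Every execution then fails with probability $x$. Constant $\rho_i$ gives the Klotz model, and $\rho_i\equiv0$ gives the i.i.d. law $P_x$. We allow all

$$\rho_i\in[\rho_*(x),1],\qquad \rho_*(x)=\max\Big\{-\tfrac12,\ 1-\tfrac1{\max(x,1-x)}\Big\}.$$

The second term makes (1) probabilities. The first imposes nothing further unless $1/3<x<2/3$, and Section 5.3 shows that some such restriction is necessary.

Let $\mathcal K(x)$ be the set of these laws and their mixtures over $(\rho_i)$. Let $\mathcal K^+(x)$ be the subset using only $\rho_i\ge0$. The correlations may thus be random, but they do not react to outcomes.

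A *record* $w$ lists the outcomes of finitely many initial executions, and $s(w)$ is its number of failures. A *test* watches the outcomes, may use independent randomisation, and may stop at a finite time to declare "pass". Write $A$ for the event that it does. The test has *level $\alpha$* for the bound $b$ if $P(A)\le\alpha$ for every $P\in\mathcal K(x)$ with $x>b$. Throughout, $0<b\le1/4$ and $0<\alpha<1$.

To *stretch* a random sequence, independently draw a partition of the positive integers into intervals, called *blocks*. Then write the $k$th term of the sequence at every position of the $k$th block. A block is *short* if it has one position, and *long* otherwise.

**Lemma 1.**

1. *Every law in $\mathcal K(x)$ is a stretch of the Klotz chain with correlation $\rho_*(x)$. The laws in $\mathcal K^+(x)$ are exactly the stretches of $P_x$. Both classes are closed under stretching.*
2. *Let $Q$ be a stretch of $P_b$, and $Q_{x'}$ the same stretch of $P_{x'}$. For any test, $\liminf_{x'\downarrow b}Q_{x'}(A)\ge Q(A)$. In particular, $Q(A)\le\alpha$ for a level-$\alpha$ test.*

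*Proof.* The matrix (1) is affine in $\rho_i$, and is the identity at $\rho_i=1$. It is therefore a mixture of the identity and the matrix for $\rho_*(x)$. When $\rho_i\ge0$, it is also a mixture of the identity and the matrix for $0$. Stretching inserts identity steps. This proves part 1.

For part 2, the probability of passing by time $n$ is a polynomial in $x'$. Let $x'\downarrow b$, and then let $n\to\infty$. ∎

### 3.2 Prior Knowledge

A CBI assessor considers every prior on the unknown *pfe* $X$ and the correlation sequence that satisfies their *prior knowledge* (PK).

**Prior Knowledge 1 (lower bound).** $P(X\ge p_l)=1$.

**Prior Knowledge 2 (engineering goal).** $P(X\le\epsilon)=\theta$.

**Prior Knowledge 3 (doubt about independence).** $P(\rho_i\neq0\text{ for some }i)=\phi$.

PK3 merges Salako and Zhao's separate beliefs in negative and positive dependence. We assume

$$0<p_l\le\epsilon\le b(1-b),\qquad 0<\phi<\theta,\qquad \phi\le1-\theta. \tag{2}$$

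The conservative confidence given evidence $E$ is $c(E)=\inf P(X\le b\mid E)$, the infimum being over these priors. Only Theorem 3 and Example 2 use the PKs.

## 4. The Cost of Demonstrating a Bound on Probability of Failure per Execution

### 4.1 An Unreliable System that Imitates a Reliable One

Put $\beta=-\ln(1-b)$ and $\omega=\sqrt{2\beta}+\beta/2$, so that $\omega\sim\sqrt{2b}$ as $b\to0$.

**Theorem 1.** *Let $0\le x\le b$ and $P\in\mathcal K^+(x)$. There is a law $Q\in\mathcal K^+(b)$ such that, for every record $w$ of every length,*

$$Q(w)\ge e^{-(s(w)+1)\omega}\,P(w).$$

*Consequently, every level-$\alpha$ test satisfies $P(\text{pass after at most }s\text{ failures})\le\alpha e^{(s+1)\omega}$.*

The number of successes does not appear in this bound. The proof is in Appendix A.

**Insight 1 (where the square root comes from).** The imitator alternates $\ell$ independent executions with long periods in which its outcome is frozen. Two things can expose it. A frozen period may be a failed one, which happens about $1/\ell$ times per isolated failure. Or two failures may fall among the same $\ell$ executions, which happens about $b\ell/2$ times per failure. The least value of $1/\ell+b\ell/2$ is $\sqrt{2b}$.

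### 4.2 A Spacing Test

Let $t_1<t_2<\cdots$ be the failure times, and let $D_i=t_{i+1}-t_i$ be the *gaps*. The following test rewards long gaps and penalises short ones.

**Theorem 2.** *Let $\ell\ge2$ be an integer. Let $1\ge u(2)\ge\dots\ge u(\ell)\ge0$, with $u(d)=0$ for $d>\ell$. Suppose*

$$b\ell\le\tfrac1{10},\qquad b\sum_{d=2}^{\ell}d\,u(d)\le(1-b\ell)^4. \tag{3}$$

*Define*

$$\eta=\sum_{d=2}^{\ell}b(1-b)^{d-2}u(d),\qquad a=1+\eta,\qquad f(1)=b,\qquad f(d)=a\,(1-u(d))\quad(d\ge2).$$

*The test that passes as soon as $f(D_1)\cdots f(D_k)\ge a^2/\alpha$ for some $k$ has level $\alpha$.*

The proof is in Appendix B. For small $b$, take $u=1$ on $\{2,\dots,\ell\}$, with $\ell$ as large as (3) permits. Then $\ell\sim\sqrt{2/b}$ and $\ln a\sim\sqrt{2b}$. The following *plain spacing test* therefore has level $\alpha$:

> Pass if the first $k=\lceil\ln(1/\alpha)/\ln a\rceil+2$ gaps all exceed $\ell$.

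It uses $k+1$ failures, and for $x>0$ it passes $P_x$ with probability $(1-x)^{k\ell}$. Together with Theorem 1, this gives a square-root law.

**Corollary 1.** *Fix $\alpha$ and let $b\to0$. A level-$\alpha$ test that passes some system in $\mathcal K^+(x)$, $x\le b$, with probability tending to 1 must allow at least $(1-o(1))\ln(1/\alpha)/\sqrt{2b}$ failures. For $P_x$ with $0<x=o(b)$, a total of $(1+o(1))\ln(1/\alpha)/\sqrt{2b}$ failures suffices.*

**Example 1.** Let $b=10^{-4}$ and $\alpha=0.01$. Condition (3) holds for $\ell=137$, giving $\ln a\approx0.013418$ and $k=346$. So the test uses 347 failures. It passes $P_x$ with probability at least $0.99$ for $0<x\le2\times10^{-7}$. Since $\omega\approx0.014192$, Theorem 1 shows that no level-$0.01$ test can do this while allowing fewer than 323 failures.

### 4.3 The Best Conservative Confidence

Let $C(s)$ be the supremum of $c(A)$ over all tests that can pass, but never do so after more than $s$ failures. Here the assessor conditions on the verdict alone.

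**Theorem 3.** *Assume PK1–PK3 and (2).*

1. *Every record $w$ has $c(w)\le\theta/(\theta+(1-b)\phi)$.*
2. *For every $s\ge0$, $C(s)\le\theta/(\theta+\phi e^{-(s+1)\omega})$.*
3. *For fixed $\theta$ and $\phi$, as $b\to0$ and $\epsilon/b\to0$,*

$$\sup_{s\ge0}\left|\,C(s)-\frac{\theta}{\theta+\phi\,e^{-s\sqrt{2b}}}\,\right|\longrightarrow0 .$$

The proof is in Appendix C. The expression in part 1 is the limit Salako and Zhao obtained for endless failure-free testing of possibly fault-free software, with $\phi$ in place of their $\phi_2$. Under time-varying dependence it caps every record, whatever failures that record contains. Part 3 says how far beyond it a verdict can go.

**Example 2.** Let $\theta=0.75$, $\phi=0.2$, $\epsilon=10^{-7}$ and $b=10^{-4}$. No record gives conservative confidence above $0.79$. The test of Example 1 passes $P_x$, for $0<x\le\epsilon$, with probability at least $0.995$. Given a pass, the posterior odds against the bound are therefore at most $0.01(1-\theta)/(0.995(\theta-\phi))$. This gives $c(A)>0.995$.

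### 4.4 The Number of Executions

Fix $\pi\in(0,1)$. Let $N(x,b,\alpha)$ be the least $n$ for which some level-$\alpha$ test passes $P_x$ within $n$ executions with probability at least $\pi$. Set $N=\infty$ if there is no such $n$. Define

$$I(\kappa)=\kappa\sqrt{2\,(1-\kappa^2+2\kappa\ln\kappa)}\quad(0<\kappa<1),\qquad I(0)=I(1)=0.$$

**Theorem 4.** *Let $b\to0$ and $\alpha\to0$ at any relative rate, with $0<x\le b$ and $x/b\to\kappa\in[0,1]$. Then, with $1/0=\infty$,*

$$\frac{b^{3/2}\,N(x,b,\alpha)}{\ln(1/\alpha)}\longrightarrow\frac1{I(\kappa)} .$$

*Moreover, no level-$\alpha$ test passes any $P\in\mathcal K^+(x)$ with probability at least $\pi$ in fewer than $N(x,b,\alpha)$ executions.*

The proof is in Appendix D. Some numerical values follow.

| $\kappa$ | 0.01 | 0.1 | 0.355 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $1/I(\kappa)$ | 74.2 | 9.72 | 5.35 | 5.93 | 41.9 |

The minimum is at $\kappa\approx0.355$. Since $[0,1]$ is compact, Theorem 4 gives

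$$\min_{0<x\le b}N(x,b,\alpha)\sim\frac{b^{-3/2}\ln(1/\alpha)}{\max I}\approx5.35\,b^{-3/2}\ln(1/\alpha).$$

**Insight 2 (better software can take longer to pass).** An assessor who assumes independence needs about $b^{-1}\ln(1/\alpha)$ failure-free executions. Time-varying dependence changes the exponent of $b$. The system that can be passed soonest has a *pfe* of about a third of the bound. A much better system produces the necessary failures too slowly.

## 5. The Sensitivity of the Cost to the Dependence Model

### 5.1 Constant Correlation: One Failure Suffices

Suppose the $\rho_i$ are known to be equal. Pass if exactly one of $n\ge10$ executions fails, and it is neither the first nor the last. Write $y$ and $q$ for the two probabilities in (1). A *pfe* above $b$ implies $q\le y/b$, so the pass probability is at most

$$(n-2)\,yq\,(1-y)^{n-3}\le\frac{n-2}{b}\max_{y\ge0}y^2e^{-(n-3)y}=\frac{4(n-2)}{e^2b(n-3)^2}\le\frac1{nb}.$$

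Meanwhile $P_{1/n}$ passes with probability above $1/4$. Thus one failure and $O(1/(\alpha b))$ executions suffice.

### 5.2 Reactive Dependence: Order $1/b$ Failures are Needed

Suppose instead that block outcomes are i.i.d., but each block's length may depend on the outcomes of earlier blocks. The *pfe* is still constant, because a block's extent is settled before its outcome is drawn.

Let $0<x\le b$ and $\kappa=x/b$, and let blocks fail with probability $b$. At the start, and after each failed block, insert with probability $1-\kappa$ one block whose length is geometric with mean $1/x$. Then use short blocks until one fails. If the inserted block succeeds, the time to the next failure has generating function

$$\Big(\kappa+(1-\kappa)\frac{xz}{1-(1-x)z}\Big)\frac{bz}{1-(1-b)z}=\frac{xz}{1-(1-x)z},$$

exactly as under $P_x$. A record with $s$ failures involves at most $s+1$ insertions. This law $Q$ therefore satisfies $Q(w)\ge(1-b)^{s(w)+1}P_x(w)$.

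Conversely, consider the test "each of the first $s$ failures is followed by a success". It passes any such reactive system with *pfe* above $b$ with probability at most $(1-b)^s$, and it passes $P_x$ with probability $(1-x)^s$. In the setting of Corollary 1, the cost thus becomes $(1+o(1))\ln(1/\alpha)/b$ failures.

### 5.3 Unrestricted Negative Correlation: Demonstration is Impossible

Suppose $\rho_i=-1$ were allowed at $x=1/2$. Draw a sequence from any law $P$. Set $\rho_i=1$ where it repeats its previous value, and $\rho_i=-1$ where it changes. The chain (1) reproduces that sequence with probability $1/2$. Every level-$\alpha$ test would then have $P(A)\le2\alpha$.

## 6. Discussion

### 6.1 Why Can a Verdict Support More Confidence than the Record?

In $c(w)$, the worst-case prior is chosen after the record is known. It can freeze the system exactly between the observed failures. In $c(A)$, one prior must account for all passing records together, and Theorem 2 limits how well an unreliable system can do that.

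The guarantee $c(A)$ suits a regulator who fixes an acceptance rule in advance. Under every admissible prior, at least that proportion of accepted systems meets the bound. An assessor who conditions on the full record remains subject to part 1 of Theorem 3.

### 6.2 Limitations and Future Work

The spacing test is valid for the whole model, but we have proved it efficient only when the executions are in fact independent. For systems whose failures come in bursts, with non-negative correlations, our lower bounds apply and we do not give matching upper bounds.

We also assume a correct test oracle and no repairs during testing. A campaign with hundreds of failures is realistic only where failures are harmless, such as in simulation. Elsewhere, the lower bounds show that the assessor needs separate evidence about how dependence can vary.

## 7. Concluding Remarks

Constant correlation is a strong assumption, since it lets one failure certify a *pfe* bound. When correlation varies over time as in Section 3.1, certification remains possible. For small $b$ and $\alpha$, it costs about $\ln(1/\alpha)/\sqrt{2b}$ failures, and at least about $5.35\,b^{-3/2}\ln(1/\alpha)$ executions, for systems with non-negative correlations. Each constant is attained by a spacing test applied to a suitable system with independent executions.

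## Appendix A. Proof of Theorem 1

We first treat $P=P_x$, and then extend to $\mathcal K^+(x)$.

*Stage 1: the imitator.* Put $\ell=\lfloor\sqrt{2/\beta}\rfloor\ge2$ and

$$p=\frac{(1-x)^{-\ell}-1}{(1-b)^{-\ell-1}-1}\in[0,1).$$

Divide the executions into consecutive cells of length $\ell$. Independently, make each cell *active* with probability $p(1-b)^{-\ell-1}(1-x)^\ell$, and *inactive* with probability $(1-p)(1-x)^\ell$. These sum to 1 by the choice of $p$.

Each execution in an active cell is a short block. Each maximal run of inactive cells is one long block. Let $Q$ be this stretch of $P_b$.

*Stage 2: the probability of a record.* Let $w$ have length $n$ and $s$ failures. Extend it with successes to fill $m=\lceil n/\ell\rceil$ cells. A given configuration of these cells, with $G$ of them active, has probability

$$(1-x)^{m\ell}(1-b)^{-(\ell+1)G}p^G(1-p)^{m-G}.$$

At most $(\ell+1)G+1$ blocks meet these cells. If every failure of $w$ lies in an active cell, the extended record thus has conditional probability at least $(b/(1-b))^s(1-b)^{(\ell+1)G+1}$. This condition forces at most $s$ cells to be active. Summing over configurations gives

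$$Q(w)\ge(1-b)(1-x)^{m\ell}\Big(\frac{pb}{1-b}\Big)^s. \tag{4}$$

*Stage 3: comparison with $P_x$.* We have $(1-x)^{-\ell}-1\ge\ell x/(1-x)$ and $b/(1-b)=e^\beta-1$. Hence

$$\frac{pb}{1-b}\ge\frac1\Gamma\cdot\frac{x}{1-x},\qquad\text{where}\quad\Gamma=\frac1\ell\sum_{k=0}^{\ell}e^{k\beta}\le\Big(1+\frac1\ell\Big)e^{\beta\ell/2}\cosh\frac{\beta\ell}2 .$$

It follows that

$$\ln\Gamma\le\frac1\ell+\frac{\beta\ell}2+\frac{\beta^2\ell^2}8=\sqrt{2\beta}+\frac{\beta(\sqrt{2/\beta}-\ell)^2}{2\ell}+\frac{\beta^2\ell^2}8\le\omega .$$

Also $(1-b)(1-x)^{m\ell-n}\ge e^{-\beta\ell}\ge e^{-\omega}$. Since $P_x(w)=(1-x)^n(x/(1-x))^s$, inequality (4) gives $Q(w)\ge e^{-(s+1)\omega}P_x(w)$.

*Stage 4: general $P$.* By Lemma 1, $P$ is a stretch of $P_x$. Apply the same stretch to $Q$. Given the partition, either $w$ is impossible under both laws, or it is the stretch of a unique record $w'$ with $s(w')\le s(w)$. Apply Stage 3 to $w'$ and average over partitions.

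Finally, fix a test's randomisation and sum the inequality over the records with at most $s$ failures at which it stops and passes. Average over the randomisation, and use $Q(A)\le\alpha$ from Lemma 1. ∎

## Appendix B. Proof of Theorem 2

The score $\prod f(D_i)$ need not be a supermartingale. We dominate it by one that depends on the unknown partition.

Let $x>b$. By Lemma 1 we may fix the blocks $B_1,B_2,\dots$. We may take them all finite, because it suffices to bound the probability of passing by each finite time. The block outcomes form a homogeneous chain. Let $y$ be its success-to-failure probability and $q$ its failure-to-success probability. Since $-1/2\le\rho_*(x)\le0$,

$$y\ge b,\qquad y+q\le3/2.$$

In particular, there are almost surely infinitely many failures. From (3), $\eta\le b\ell\le1/10$, $b\le1/20$ and $ab\le b\ell$.

For $1\le j\le\infty$, put

$$S_j(y)=\sum_{2\le d<j}y(1-y)^{d-2}u(d),\qquad \psi_j=\begin{cases}\max\{\eta-S_j(y),0\}&\text{if }q>9/10,\\[2pt] 0&\text{if }q\le9/10.\end{cases}$$

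*Stage 1: if $q>9/10$, then $\psi_j=0$ for $j>\ell$, and*

$$\sum_{j\ge1}(1-y)^{-j}\psi_j\le1-b\ell. \tag{5}$$

Here $y<3/5$, and we may assume $\eta>0$. The sum $S_j(y)$ is the expectation of a non-increasing function of a geometric variable, so it is non-decreasing in $y$. Thus $\psi_j\le\eta-S_j(b)$, which vanishes for $j>\ell$. Summing over $j$,

$$\sum_j\psi_j\le\sum_{d=2}^\ell d\,b(1-b)^{d-2}u(d)\le(1-b\ell)^4 .$$

Let $\bar u$ be the mean of $u(2),\dots,u(\ell)$, so that $\eta\le b\ell\bar u$. Both $u(d)$ and $y(1-y)^{d-2}$ are non-increasing in $d$. Chebyshev's sum inequality therefore gives $S_j(y)\ge\bar u\,(1-(1-y)^{j-2})$ for $2\le j\le\ell$. Consequently,

$$\psi_j>0\quad\Longrightarrow\quad(1-y)^{j-2}>1-b\ell .$$

If $y\le b\ell$, every non-zero term of (5) has $(1-y)^{-j}\le(1-b\ell)^{-3}$, and (5) follows. If $y>b\ell$, only $j=1,2$ can contribute. The sum is then at most $\frac1{10}(\frac52+\frac{25}4)<\frac9{10}\le1-b\ell$.

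*Stage 2: weights.* If execution $t$ is not the last in its block, put $v(t)=ab$. Otherwise put $v(t)=1+\psi_{j(t)}$, where $j(t)-1$ is the number of consecutive short blocks immediately following $t$. Then $v\le a$ always, and $v\le1$ if $q\le9/10$.

Write $v(B)$ for the weight of the first execution in $B$. A long block has weight $ab$. A short block lying $j$ blocks before the next long one has weight $1+\psi_j$. We claim that, for every $h$,

$$z_h:=\sum_{k\ge0}y(1-y)^k\,v(B_{h+k})\le1. \tag{6}$$

This is immediate if $q\le9/10$. Otherwise, write $z_h-1=\sum_k y(1-y)^k(v(B_{h+k})-1)$. Group each long block $B_{h+k}$ with the run of short blocks that precedes it in this sum. By (5), the group contributes at most

$$y(1-y)^k\Big(ab-1+\sum_{j\ge1}(1-y)^{-j}\psi_j\Big)\le0 .$$

Short blocks with no later long block contribute zero. This proves (6).

*Stage 3: $V_k=v(t_k)\prod_{i<k}f(D_i)$ is a supermartingale.* Condition on the outcomes up to $t_k=t\in B_h$. We must show that $\mathbb E[f(D_k)v(t_{k+1})]\le v(t)$.

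If $t$ is not last in its block, then $D_k=1$ and $f(D_k)v(t_{k+1})\le ba=v(t)$.

Otherwise let $j=j(t)$. With probability $1-q$, block $B_{h+1}$ fails and $D_k=1$. For $d\ge2$, the next failed block is $B_{h+d}$ with probability $qy(1-y)^{d-2}$, and always $f(D_k)\le a$. If also $d<j$, then $B_{h+1},\dots,B_{h+d}$ are short, so $D_k=d$ and $v(B_{h+d})\ge1$. In that case $f(D_k)v(B_{h+d})\le a\,(v(B_{h+d})-u(d))$. Using (6),

$$\mathbb E[f(D_k)v(t_{k+1})]\le(1-q)\,b\sup v+qa\,(z_{h+2}-S_j(y))\le(1-q)\,b\sup v+qa\,(1-S_j(y)).$$

If $q\le9/10$, the right side is at most $(1-q)/20+11q/10<1=v(t)$. If $q>9/10$, then $b\sup v\le1\le v(t)$ and $a(1-S_j(y))\le1+\eta-S_j(y)\le v(t)$. So the required inequality holds in both cases.

*Stage 4: conclusion.* We have $f(D_k)\le a\,v(t_k)$. Indeed, either $v(t_k)\ge1$, or else $v(t_k)=ab$ and $f(D_k)=b$. Hence $\prod_{i\le k}f(D_i)\le aV_k$, and passing implies $\sup_kV_k\ge a/\alpha$.

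Ville's inequality states that a non-negative supermartingale satisfies $P(\sup_kV_k\ge r)\le\mathbb EV_1/r$. Since $V_1\le a$, the test passes with probability at most $\alpha$. ∎

## Appendix C. Proof of Theorem 3

*Parts 1 and 2.* Let $x\in[p_l,\epsilon]$. Let $Q$ be a stretch of $P_b$ whose partition almost surely has a long block. For $x'>b$, give prior masses $\theta$, $\phi$ and $1-\theta-\phi$ to $P_x$, $Q_{x'}$ and $P_{x'}$ respectively. This prior satisfies the PKs. Letting $x'\downarrow b$ and using Lemma 1, for any record or pass event $E$,

$$c(E)\le\frac{\theta P_x(E)}{\theta P_x(E)+\phi\,Q(E)}. \tag{7}$$

For part 1, take $x=p_l$. Let the blocks be the maximal constant runs of $w$, with the last run extended forever. If $w$ has $s$ failures, then

$$Q(w)\ge b^s(1-b)^{s+1}\ge(1-b)\,p_l^s\ge(1-b)P_{p_l}(w),$$

and (7) gives the claim. For part 2, take $x=\epsilon$ and the law $Q$ of Appendix A, which almost surely has an inactive cell.

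*Part 3.* By passing to subsequences, it suffices to treat $s\sqrt{2b}\to\sigma\in[0,\infty]$. Part 2 gives the required upper bound. For the lower bound, fix $\sigma'\in(0,\sigma)$, or take $\sigma'=0$ if $\sigma=0$.

Use the following test. Require the first $m=\lceil(\epsilon b)^{-1/2}\rceil$ executions to succeed. If $\sigma'>0$, also require a pass in the plain spacing test at level $e^{-\sigma'}$. If $\sigma'=0$, pass at time $m$ and put $k=0$. For small $b$, this test passes after at most $s$ failures. Its pass probability is:

- $(1-x)^{m+k\ell}=1-o(1)$ under $P_x$, uniformly for $x\in[p_l,\epsilon]$, because $\epsilon m\to0$ and $k\ell=O(1/b)$;
- at most $(1-b)^m=o(1)$ under $P_x$ with $x>b$;
- at most $e^{-\sigma'}$ under every law with *pfe* above $b$.

Take any admissible prior, and let $\mu\le\phi$ be its mass on dependent systems with $X>b$. It puts mass at least $\theta-\phi+\mu$ on independent systems with $X\in[p_l,\epsilon]$. The posterior odds against the bound are therefore at most

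$$\frac{\mu e^{-\sigma'}+o(1)}{(\theta-\phi+\mu)(1-o(1))}\le\frac{\phi}{\theta}\,e^{-\sigma'}+o(1),$$

uniformly over priors, because $\theta>\phi$. Letting $\sigma'\to\sigma$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1 Three Identities

For $0<\kappa<1$, put $\Delta=1-\kappa^2+2\kappa\ln\kappa$. This is positive, since $\Delta=2\kappa(\sinh r-r)$ with $r=-\ln\kappa$. Define

$$\tau=(1-\kappa)\sqrt{2/\Delta},\qquad g_\kappa(t)=1+(\kappa^{-1}-1)(1-t),\qquad J=\int_0^1\ln g_\kappa=\frac{-\ln\kappa}{1-\kappa}-1 .$$

Then $I(\kappa)=\kappa\sqrt{2\Delta}=2\kappa(1-\kappa)/\tau$. Direct calculation gives

$$\int_0^1t\Big(1-\frac1{g_\kappa(t)}\Big)dt=\frac1{\tau^2}, \tag{8}$$

$$\int_0^1\Big(1-\frac1{g_\kappa(t)}\Big)dt-\kappa J=\frac{\Delta}{1-\kappa}, \tag{9}$$

$$\frac{\kappa(1-\kappa)}2-\kappa^2J=\frac{\kappa(1-\kappa)}{\tau^2}. \tag{10}$$

### D.2 The Upper Bound

Only $0<\kappa<1$ needs proof. Fix $\delta\in(0,1)$. In Theorem 2, take

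$$\ell=\lfloor(1-\delta)\tau b^{-1/2}\rfloor,\qquad u(d)=1-1/g_\kappa(d/\ell)\quad(2\le d\le\ell).$$

By (8), $b\sum d\,u(d)\to(1-\delta)^2$. Also $b\ell\to0$, so (3) holds for small $b$.

Under $P_x$ the gaps are i.i.d. geometric with mean $1/x$. By Riemann sums and (9),

$$\lambda:=\mathbb E\ln f(D_1)=x\ln b+(1-x)\ln a-\sum_{d=2}^\ell x(1-x)^{d-1}\ln g_\kappa(d/\ell)\sim\frac{b\ell\Delta}{1-\kappa}\sim(1-\delta)\sqrt{2b\Delta}.$$

The second moment of $\ln f(D_1)$ is $O(x\ln^2b+\eta^2+x\ell)=O(\sqrt b)$.

Let $k=\lceil(1+\delta)\ln(1/\alpha)/\lambda\rceil$. The log-score after $k$ gaps has mean at least $(1+\delta)\ln(1/\alpha)$ and variance $O(\ln(1/\alpha))$. By Chebyshev's inequality, it exceeds $\ln(a^2/\alpha)$ with probability tending to 1. Likewise, $t_{k+1}\le(1+\delta)k/x$ with probability tending to 1. Hence

$$\limsup\frac{b^{3/2}N}{\ln(1/\alpha)}\le\frac{(1+\delta)^2}{(1-\delta)I(\kappa)} .$$

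Now let $\delta\downarrow0$.

### D.3 The Lower Bound

For $\kappa\in\{0,1\}$, set $\tau=1$ and $J=0$. Then (10) and $\tau I(\kappa)=2\kappa(1-\kappa)$ still hold. Fix an integer $M\ge2$, and put

$$\ell=\lceil\tau b^{-1/2}\rceil,\qquad L=M\ell,\qquad p=\frac{x(1-b)}{b(1-x)}\in(0,1].$$

Note that $p\to\kappa$. Implied constants may depend on $M$ and $\kappa$.

*Stage 1: an imitator on $L$ executions.* Cut $\{1,\dots,L\}$ into at most $M+1$ cells, using a grid of spacing $\ell$ with a uniformly random shift. Make each cell active independently with probability $p$. Let $U$ be the union of the active cells, and write $\tilde P$ for its law.

The blocks are the single points of $U$ and the $H$ maximal intervals of its complement. Their number is $\nu=|U|+H$. Put $Z=\tilde{\mathbb E}\,e^{\beta\nu}$. Define $Q_L$ by drawing $U$ from the tilted law $e^{\beta\nu}\tilde P/Z$, and letting blocks fail independently with probability $b$. Independent repetitions of $Q_L$, on successive windows of length $L$, give a law $Q\in\mathcal K^+(b)$.

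*Stage 2: the likelihood ratio.* Let a window record $w$ have failure set $W$, with $|W|=s$. If $W\subseteq U$, its conditional probability is $(b/(1-b))^se^{-\beta\nu}$. Thus

$$Q_L(w)\ge\frac1Z\Big(\frac b{1-b}\Big)^s\tilde P(W\subseteq U),\qquad\text{while}\qquad P_x(w)=(1-x)^L\Big(\frac{pb}{1-b}\Big)^s .$$

Always $\tilde P(W\subseteq U)\ge p^s$. Two points at distance $d\le\ell$ share a cell with probability $1-d/\ell$, so both lie in $U$ with probability $p^2g_p(d/\ell)$.

If $0<\kappa<1$ and $W$ consists of two points at distance $d\le\ell$, let $Y(w)=\ln g_p(d/\ell)$. In all other cases let $Y(w)=0$. Then

$$\ln\frac{P_x(w)}{Q_L(w)}\le R(w):=\ln\big(Z(1-x)^L\big)-Y(w). \tag{11}$$

*Stage 3: the moments of $R$.* Since $\beta\nu\le\beta L=O(\sqrt b)$,

$$\ln Z=\beta\,\tilde{\mathbb E}\nu+\tfrac12\beta^2\,\widetilde{\mathrm{Var}}\,\nu+O(b^{3/2}).$$

We use three estimates.

- An inactive interval starts either at the first cell or just after an active cell. So $\tilde{\mathbb E}\nu\le pL+1+Mp(1-p)$.
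- Given the shift, $|U|$ has mean $pL$ and variance at most $p(1-p)L\ell$. Since $H\le M+1$, we get $\widetilde{\mathrm{Var}}\,\nu\le p(1-p)L\ell+O(\ell)$.
- Since $\beta p=x+O(b^2)$, we have $\beta pL+L\ln(1-x)=O(b^{3/2})$.

Together these give

$$\ln\big(Z(1-x)^L\big)\le b\,\big[1+M\kappa(1-\kappa)(1+\tau^2/2)+o(1)\big].$$

For $0<\kappa<1$, under $P_x$,

$$\mathbb EY=\sum_{d=1}^{\ell}(L-d)\,x^2(1-x)^{L-2}\ln g_p(d/\ell)\ge b\,\big[(M-1)\tau^2\kappa^2J-o(1)\big].$$

The same lower bound is trivial for $\kappa\in\{0,1\}$. Also, $Y$ is bounded, and is non-zero with probability at most $x^2L^2=O(b)$. Using (10) and $2\kappa(1-\kappa)=\tau I(\kappa)$,

$$\mathbb ER\le b\,\big[M\tau I(\kappa)+1+\tau^2\kappa^2J+o(1)\big],\qquad \mathrm{Var}\,R=O(b). \tag{12}$$

*Stage 4: change of measure.* Fix $\gamma>0$ with $\gamma I(\kappa)<1$, and let $n=\lfloor\gamma b^{-3/2}\ln(1/\alpha)\rfloor$. The first $n$ executions lie in $\lceil n/L\rceil\sim\gamma\ln(1/\alpha)/(M\tau b)$ windows, which are independent under both $P_x$ and $Q$. Let $\Sigma$ be the sum of $R$ over these windows.

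By (12), we can choose $M$ large and $\delta>0$ small so that eventually $\mathbb E\Sigma\le(1-2\delta)\ln(1/\alpha)$ under $P_x$. Also $\mathrm{Var}\,\Sigma=O(\ln(1/\alpha))$.

Let $A_n$ be the event that a level-$\alpha$ test passes by time $n$. By (11), Chebyshev's inequality and Lemma 1,

$$P_x(A_n)\le P_x\big(\Sigma>(1-\delta)\ln(1/\alpha)\big)+\alpha^{-(1-\delta)}Q(A_n)\le O\Big(\frac1{\ln(1/\alpha)}\Big)+\alpha^\delta .$$

This tends to 0 uniformly over tests, so eventually $N>n$. Letting $\gamma\uparrow1/I(\kappa)$ proves the lower bound.

### D.4 Systems with Non-negative Correlations

Let $P\in\mathcal K^+(x)$, and suppose a level-$\alpha$ test passes $P$ within $n$ executions with probability at least $\pi$. By Lemma 1, $P$ is a stretch of $P_x$. Define a new test that applies this stretch to its input and runs the old test on the result.

The new test has level $\alpha$, because each $\mathcal K(x')$ is closed under stretching. Producing $n$ stretched outcomes takes at most $n$ inputs, so it passes $P_x$ within $n$ executions with probability at least $\pi$. Hence $n\ge N(x,b,\alpha)$. ∎
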